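# THE FENCHEL TRANSFORM AND BACK'S CONVERGENCE ALONG SUBSEQUENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Back strengthened Mosco convergence of convex functions by testing the lower inequality on all weakly convergent nets, bounded or not. He found that the Fenchel transform need not preserve this convergence. We show that on an infinite dimensional separable Banach space the transform is, in this sense, sequentially discontinuous at every proper function $f$. Nevertheless, if each approximating function has a point of continuity, the convergence is always preserved along a subsequence if and only if the closed affine hull of $\operatorname{dom} f$ has finite codimension. For coercive functions we also determine the Banach spaces on which Mosco convergence implies Back's along a subsequence, and those on which it does so along a subnet. For a Hilbert space of density continuum the latter implication is independent of ZFC.

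2020 Mathematics Subject Classification: Primary 49J45, 46A55; Secondary 46B10, 03E17

---

Let $E$ and $E'$ be real vector spaces in separated duality. We write $\Gamma(E)$ for the proper, convex, weakly lower-semicontinuous functions on $E$; thus the constants $\pm\infty$ are excluded throughout. The Fenchel transform $f^*(x')=\sup_x[\langle x,x'\rangle-f(x)]$ maps $\Gamma(E)$ one-to-one onto $\Gamma(E')$.

Continuity theorems for this map go back to Wijsman [15], Mosco [13] and Joly [10]; see also Beer [2], Beer and Borwein [3], and Zabell [16]. Back [1] obtained one which holds in every dual system. Its hypothesis, $M_{\tau\sigma}$-convergence, says that the functions $\Gamma$-converge to the same limit in the Mackey topology and in the weak topology, with unbounded nets taken into account. Its conclusion is weaker: the conjugates converge in Joly's topology. Back pointed out that a symmetric statement would be useful, and refuted it by an example in an incomplete normed space.

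We ask whether the symmetry is restored by passing to a subsequence. In an infinite dimensional separable Banach space some such passage is unavoidable, since the transform is sequentially discontinuous at every function. But for approximating functions with points of continuity, as in penalty and smoothing methods, a subsequence can always be found exactly when the domain of the limit has finite codimension. On functions with points of continuity the transform is therefore continuous for the topologies which Back's convergence generates. Along the subsequence, every weak* cluster point of minimizers of the conjugates minimizes the limit, even if the minimizers are unbounded.

The usual identification of sequential with topological $\Gamma$-limits in a weak topology assumes equi-coercivity (Dal Maso [7, Chapter 8]). So does the recent equivalence of Correa, Pérez-Aros and Santander [6] between $\Gamma$-convergence in norm and sequential weak* $\Gamma$-convergence of the conjugates. We assume no uniformity, and so must deal with sequences which tend to infinity in norm and yet have weak cluster points (see Kadets [11]).

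Part 1 collects definitions and two elementary lemmas. Part 2 proves the results just described. Part 3 finds the Banach spaces on which Back's theorem has a converse for coercive functions. One form of that question is a convex counterpart of the comparison of the upper Kuratowski and cocompact topologies by Dolecki, Greco and Lechicki [8].

## 1. Convergence in $\Gamma(E)$ and $\Gamma(E')$

As in [1], $\sigma,\tau$ are the weak and Mackey topologies of $E$, and $\sigma',\tau'$ are those of $E'$. The indicator function of a set $C$ is $\psi_C$. A net $(f_\ell)$ converges to $f$ in $\mathscr T_\tau$ if

$$\text{every $\tau$-open subset of $E\times\mathbb R$ which meets $\operatorname{epi}f$ eventually meets $\operatorname{epi}f_\ell$.}\tag{1.1}$$

It is $M_\sigma$-convergent to $f$ if

$$\text{whenever $a<f(x)$, there is a weak neighborhood of $x$ on which eventually $f_\ell>a$.}\tag{1.2}$$

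This is equivalent to Back's requirement that $f(x)\le\liminf_i f_{\ell_i}(x_i)$ for all subnets and all nets $x_i\to x$ in $\sigma$. It also says that each point outside $\operatorname{epi}f$ has a weak neighborhood which is eventually disjoint from $\operatorname{epi}f_\ell$.

The net is $M_{\tau\sigma}$-convergent if both conditions hold, and its limit is then unique. The same definitions apply on $E'$. Convergence in Joly's topology $\mathscr T_{\tau\tau'}$ means that $f_\ell\to f$ in $\mathscr T_\tau$ and $f_\ell^*\to f^*$ in $\mathscr T_{\tau'}$.

When $E$ is a Banach space, $E'$ is always its dual. A sequence is then *Mosco convergent* if it satisfies (1.1) and the liminf inequality holds for subsequences and weakly convergent sequences. We use two known results.

**BACK'S THEOREM** [1]. *In any dual system, $M_{\tau\sigma}$-convergence of a net in $\Gamma(E)$ implies its convergence in $\mathscr T_{\tau\tau'}$.*

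**JOLY'S THEOREM** [10]; see [1, part 1]. *If $E$ is a Banach space, a sequence in $\Gamma(E)$ converges in $\mathscr T_{\tau\tau'}$ if and only if it is Mosco convergent.*

Joly's formulation uses nets in weakly compact disks. For sequences of functions it reduces to the one above by the theorems of Eberlein–Šmulian and Krein.

The *generated topology* on a class $\mathcal S\subset\Gamma(E)$ has as closed sets those subsets of $\mathcal S$ which contain every $M_{\tau\sigma}$-limit, belonging to $\mathcal S$, of their nets. For a Banach space, $\Gamma_c(E)$ is the class of functions in $\Gamma(E)$ which are finite and continuous at some point. A function is *coercive* if it majorizes $\varepsilon\|\cdot\|-c$ for some $\varepsilon>0$ and $c\in\mathbb R$. The *codimension* of a convex set is that of its closed affine hull. The density character of $E$ is $\operatorname{dens}E$.

Filters on $\mathbb N$ will always contain the cofinite sets. A sequence has a convergent subnet, in any of the senses above, exactly when it converges along some ultrafilter. A *partition* means a partition of $\mathbb N$ into finite intervals. An ultrafilter is a *Q-point* if for each partition it has a member meeting every interval at most once. Since a set can be split into finitely many pieces, "at most once" may be replaced by "in boundedly many points". Q-points exist under the continuum hypothesis, and it is consistent with ZFC that there are none (Miller [12]).

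The cardinals $\mathfrak b$ and $\mathfrak d$ are the least sizes of an unbounded and of a cofinal family in $\mathbb N^{\mathbb N}$ under eventual domination. Both have uncountable cofinality, and $\mathfrak b\le\mathfrak d\le 2^{\aleph_0}$. Say that a partition $\Pi$ *dominates* $\Pi'$ if all but finitely many intervals of $\Pi$ contain an interval of $\Pi'$. There are $\mathfrak b$ partitions not all dominated by a single partition, and there are $\mathfrak d$ partitions such that every partition is dominated by one of them. For these facts see Blass [4, Section 2].

**LEMMA 1.** *Let $E$ be a Banach space and $f_\ell,f\in\Gamma(E)$.*

(i) *If $\limsup_\ell f^*_\ell(x')\le f^*(x')$ for every $x'$, then $(f_\ell)$ is $M_\sigma$-convergent to $f$.*

(ii) *Suppose that for each closed ball $B$ centered in $\operatorname{epi}f$ there is a finite dimensional subspace $L\subset E\times\mathbb R$ such that $B\cap L$ eventually meets $\operatorname{epi}f_\ell$. Then $(f_\ell^*)$ is $M_{\sigma'}$-convergent to $f^*$.*

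**PROOF.** (i) Given $a<f(x)$, choose $x'$ with $\langle x,x'\rangle-f^*(x')>a$, and use $f_\ell\ge\langle\cdot,x'\rangle-f_\ell^*(x')$.

(ii) Given $a<f^*(x')$, choose $B$ so that $\langle x,x'\rangle-r>a$ for all $(x,r)\in B$. The set $B\cap L$ is compact and finite dimensional. Hence
$$\{y'\mid \langle x,y'\rangle-r>a\ \text{ for all }(x,r)\in B\cap L\}$$
is a $\sigma'$-neighborhood of $x'$. On it $f_\ell^*>a$ whenever $B\cap L$ meets $\operatorname{epi}f_\ell$. $\square$

The next lemma is Auerbach's determinant argument.

**LEMMA 2.** *Let $(v_n)_{n\in I}$ be a finite family in a space of dimension $d$. For all but at most $d$ indices $n$ one can write $v_n=\sum_{m\in I\setminus\{n\}}s_mv_m$ with $|s_m|\le1$ and $\sum|s_m|\le d$.*

**PROOF.** Choose from the family a basis of its span with the largest possible absolute determinant. Expand the remaining vectors by Cramer's rule. $\square$

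## 2. A Subsequence Theorem and an Example

Given $\phi\colon\mathbb N\to\mathbb N$, call an infinite set $S\subset\mathbb N$ *$\phi$-sparse* if $n\ge\phi(m)$ whenever $m<n$ belong to $S$.

Lemma 1 reduces our problem to piercing infinitely many epigraphs with one finite dimensional set. The limit set may have no interior, so we magnify the picture at a quasi-interior point, constructed in the standard way (see Borwein and Lewis [5]). After magnification a nested ball argument becomes available.

**LEMMA 3.** *Let $D$ be a closed convex set of finite codimension in a Banach space $Z$. Let $D_n$ be convex sets with nonempty interior such that $d(y,D_n)\to0$ for all $y\in D$. Fix $q\in D$ and $\varepsilon>0$. Then there is a function $\phi$ with the following property: for every $\phi$-sparse set $S$, some finite dimensional subspace $L$ meets $D_n$ within distance $\varepsilon$ of $q$ for all but finitely many $n\in S$.*

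**PROOF.** Let $F$ be a finite dimensional complement to the direction of the closed affine hull of $D$, and let $P$ be its closed ball of radius $\varepsilon/2$. It suffices to prove the lemma for $D+P$, $\operatorname{int}D_n+P$ and $\varepsilon/2$, and then to replace $L$ by $L+F$. We therefore assume that the $D_n$ are open and that the affine hull of $D$ is dense in $Z$.

*Step 1.* There is a countable set $Q\subset D$, containing $q$, whose closed affine hull $A$ satisfies
$$d(y,D_n\cap A)\to0\tag{2.1}$$
for all $y\in Q$. To see this, start with $Q_0=\{q\}$. For each $y\in Q_j$ choose points $y_n\in D_n$ converging to $y$. All these points lie in the closed affine hull of some countable set $Q_{j+1}$ with $Q_j\subset Q_{j+1}\subset D$. Take $Q=\bigcup_jQ_j$.

The points satisfying (2.1) form a closed convex set. Thus (2.1) holds on the closed convex hull $C$ of $Q$.

Enumerate $Q$ as $(q_i)$. Choose $\lambda_i>0$ with $\sum\lambda_i=1$ and $\sum\lambda_i\|q_i-q\|<\varepsilon/2$, and set $p=\sum\lambda_iq_i$. Both points $p\pm\lambda_i(q_i-p)$ are sums of convex series in $Q$, so they belong to $C$. Consequently the convex cone $\bigcup_{t>0}t^{-1}(C-p)$ contains the linear span of the vectors $q_i-p$. It is therefore dense in the separable Banach space $V=A-p$.

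*Step 2.* Let $U_1,U_2,\dots$ be a base of nonempty open sets for the open unit ball of $V$. By Step 1 and the convexity of $C$, there is $t_i\in(0,\varepsilon/2]$ such that $p+t_iU_i$ meets $C$. This set is open in $A$. So by (2.1) there is an integer $a(i)\ge i$ such that it meets $D_n$ for all $n\ge a(i)$.

For such $n$, since $D_n$ is open, we may choose $j=j(i,n)$ with
$$\overline{U_j}\subset U_i,\qquad \operatorname{diam}U_j\le 1/n,\qquad p+t_iU_j\subset D_n.$$
For each $m$ only finitely many $i$ satisfy $a(i)\le m$. Let $\phi(m)$ be an upper bound for the corresponding numbers $a(j(i,m))$.

Let $S$ be $\phi$-sparse, and list its elements which are at least $a(1)$ as $n_1<n_2<\cdots$. Set $i_1=1$ and $i_{k+1}=j(i_k,n_k)$. The recursion is legitimate, because $n_k\ge a(i_k)$ implies
$$n_{k+1}\ge\phi(n_k)\ge a(i_{k+1}).$$
By completeness the sets $U_{i_k}$ have a common point $v$. Then $p+t_{i_k}v$ belongs to $D_{n_k}$ and lies within $\varepsilon$ of $q$. Take $L=\operatorname{span}\{p,v\}$. $\square$

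**PROPOSITION.** *Let $E$ be a Banach space. Suppose a sequence $(f_n)$ from $\Gamma_c(E)$ converges in $\mathscr T_\tau$ to $f\in\Gamma(E)$, and that $\operatorname{dom}f$ has finite codimension. Then $(f_n^*)$ is $M_{\sigma'}$-convergent to $f^*$*

(i) *along some subsequence, if $\operatorname{dens}E<\mathfrak b$;*

(ii) *along some ultrafilter, if $\operatorname{dens}E<\mathfrak d$;*

(iii) *along every Q-point.*

**PROOF.** Apply Lemma 3 to $D=\operatorname{epi}f$ and $D_n=\operatorname{epi}f_n$, with $q$ running through a dense subset of $D$ and $\varepsilon=1,\frac12,\frac13,\dots$. This gives a family $\Phi$ of at most $\max\{\aleph_0,\operatorname{dens}E\}$ functions. We may assume that they are nondecreasing, that $\phi(n)>n$, and that $\Phi$ is closed under finite maxima. By Lemma 1(ii) the conjugates converge along any filter which contains a $\phi$-sparse set for each $\phi\in\Phi$.

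(i) Let $\theta$ eventually dominate every member of $\Phi$, and let $S$ be $\theta$-sparse. For each $\phi\in\Phi$, a cofinite subset of $S$ is $\phi$-sparse.

(ii) Write $\phi^j$ for the $j$th iterate of $\phi$. Since $|\Phi|<\mathfrak d$, there is a strictly increasing sequence $(s_j)$ such that, for each $\phi\in\Phi$, we have $s_j>\phi^j(j)$ for infinitely many $j$. Put
$$S_\phi=\{s_{j+1}\mid s_{j+1}\ge\phi(s_j)\}.$$
If this set were finite, we would have $s_j\le\phi^{j-j_0}(s_{j_0})\le\phi^j(j)$ for some $j_0$ and all large $j$. So it is infinite, and it is $\phi$-sparse. Since $S_{\max(\phi,\phi')}\subset S_\phi\cap S_{\phi'}$, some ultrafilter contains all the sets $S_\phi$.

(iii) Set $m_0=1$ and $m_{k+1}=\phi(m_k)$. A Q-point contains a set which meets each interval $[m_k,m_{k+1})$ at most once, and does so only for $k$ of one parity. Such a set is $\phi$-sparse. $\square$

**THEOREM 1.** *Let $E$ be an infinite dimensional separable Banach space, and let $f\in\Gamma(E)$.*

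(a) *Suppose $\operatorname{dom}f$ has finite codimension. If a sequence from $\Gamma_c(E)$ is $M_{\tau\sigma}$-convergent to $f$, or merely Mosco convergent to $f$, then its conjugates are $M_{\tau'\sigma'}$-convergent to $f^*$ along a subsequence, and also along every Q-point.*

(b) *Suppose $\operatorname{dom}f$ has infinite codimension. Then some sequence of Lipschitz convex functions is $M_{\tau\sigma}$-convergent to $f$, while no subnet of its conjugates is $M_{\sigma'}$-convergent to $f^*$.*

(c) *Whatever the codimension, let $\mathcal U$ be an ultrafilter which is not a Q-point. Then some sequence of Lipschitz convex functions is $M_{\tau\sigma}$-convergent to $f$, while its conjugates are not $M_{\sigma'}$-convergent to $f^*$ along $\mathcal U$. In particular the transform is sequentially discontinuous at $f$.*

**PROOF.** In (a), Joly's theorem gives convergence of the conjugates in $\mathscr T_{\tau'}$, and the Proposition gives the rest. This part does not use the infinite dimension of $E$.

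For (b) and (c) we may translate $f$ and subtract a continuous affine function. We thus assume that $0\in\operatorname{dom}f$ and $\inf f=0$, so that $f^*(0)=0$. Let
$$g_k(x)=\inf_u\,[f(u)+k\|x-u\|].$$
This function is $k$-Lipschitz, $g_k\le f$, and $g_k^*=f^*+\psi_{kB'}$, where $B'$ is the unit ball of $E'$.

Every $\sigma'$-neighborhood of $0$ contains the annihilator $F^\perp$ of a finite dimensional subspace $F\subset E$. Hence $M_{\sigma'}$-convergence of $(f_n^*)$ to $f^*$ along a filter requires that, for some such $F$, the filter contain
$$N_F=\{n\mid f_n^*>-1\text{ on }F^\perp\}.$$

*Proof of* (b). Let $Y$ be the closed span of $\operatorname{dom}f$. By Riesz's lemma in $E/Y$ there is a bounded sequence $(e_n)$ with $d(e_n-e_m,Y)\ge1$ for $n\ne m$. Define $f_n(x)=g_{n^2}(x-e_n/n)$. Then $f_n(x+e_n/n)\le f(x)$, which gives (1.1). Moreover
$$f_n^*=f^*+\psi_{n^2B'}+n^{-1}\langle e_n,\cdot\rangle$$
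tends pointwise to $f^*$, which gives (1.2) by Lemma 1(i).

Fix $F$. Bounded subsets of $(Y+F)/Y$ are precompact, so $d(e_n,Y+F)>1/3$ for all large $n$. The Hahn–Banach theorem then provides $y_n'\in(Y+F)^\perp$ with $\langle e_n,y_n'\rangle=-n$ and $\|y_n'\|\le3n$. Since $y_n'$ vanishes on $\operatorname{dom}f$, we have $f^*(y_n')=0$. Thus $f_n^*(y'_n)=-1$ for all large $n$, and $N_F$ is finite.

*Proof of* (c). There is a partition $(I_k)$ such that no member of $\mathcal U$ meets its intervals in boundedly many points. Let $(u_j,r_j)$ be a dense sequence in $\operatorname{epi}f$.

For each $k$ choose linearly independent functionals $w_n'$, $n\in I_k$, which vanish at $u_1,\dots,u_k$. Choose vectors $e_n$, $n\in I_k$, biorthogonal to them. After rescaling both, we may assume $\|e_n\|\le k^{-2}$. For $n\in I_k$ define
$$h_n(x)=1+\langle x,w_n'\rangle+\sum_{m\in I_k\setminus\{n\}}|\langle x,w_m'\rangle|,\qquad f_n=\max\{g_k,h_n\}.$$

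We have $f_n^*\le f^*$ on $kB'$, so (1.2) holds by Lemma 1(i). For $j\le k$ we have $h_n(u_j-e_n)=0\le r_j$ and $g_k(u_j-e_n)\le r_j+1/k$. Hence $(u_j-e_n,\,r_j+1/k)\in\operatorname{epi}f_n$, and (1.1) holds.

Let $F$ have dimension $d$, and apply Lemma 2 to the restrictions to $F$ of the $w_n'$, $n\in I_k$. For all but $d$ of these indices $n$, there is a functional
$$y'=w_n'-\sum_{m\in I_k\setminus\{n\}}s_mw_m'\in F^\perp,\qquad |s_m|\le1.$$
Then $f_n\ge h_n\ge1+\langle\cdot,y'\rangle$, so $f_n^*(y')\le-1$. Thus $N_F$ meets each $I_k$ in at most $d$ points, and $N_F\notin\mathcal U$.

Finally, ultrafilters which are not Q-points exist. Take any one containing the complements of all sets which meet the intervals $[k^2,(k+1)^2)$ in boundedly many points. $\square$

Along the subsequence in (a), every $\sigma'$-cluster point of minimizers of the $f_n^*$ minimizes $f^*$. This follows from (1.2) and the inequality $\limsup_n\inf f_n^*\le\inf f^*$ given by (1.1). The restriction to weakly compact disks in [1, part 1] is not needed here.

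**COROLLARY 1.** *Let $E$ be a separable Banach space, let $\mathcal S\subset\Gamma_c(E)$, and let $\mathcal S^*$ be the set of conjugates of its members. The Fenchel transform from $\mathcal S$ onto $\mathcal S^*$ is continuous for the generated topologies. If $E$ is reflexive and $\mathcal S^*\subset\Gamma_c(E')$, it is a homeomorphism.*

**PROOF.** Let $\mathcal G\subset\mathcal S^*$ be closed. Suppose a net $(f_\ell)$ with $f_\ell^*\in\mathcal G$ is $M_{\tau\sigma}$-convergent to $f\in\mathcal S$. We must show that $f^*\in\mathcal G$.

By the Lindelöf property, the complement of $\operatorname{epi}f$ is covered by countably many weakly open sets $O_j$, each eventually disjoint from $\operatorname{epi}f_\ell$. Let $(q_j)$ be dense in $\operatorname{epi}f$. Choose $\ell_n$ so that, for all $j\le n$, the set $\operatorname{epi}f_{\ell_n}$ misses $O_j$ and comes within $1/n$ of $q_j$.

The sequence $(f_{\ell_n})$ is $M_{\tau\sigma}$-convergent to $f$, and $\operatorname{dom}f$ has interior points. Theorem 1(a) gives $f^*\in\mathcal G$. The last assertion follows by symmetry. $\square$

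**COROLLARY 2.** *Let $E$ be a separable reflexive Banach space and $f\in\Gamma(E)$. Every sequence of coercive functions in $\Gamma(E)$ which is Mosco convergent to $f$ has an $M_{\tau\sigma}$-convergent subsequence if and only if $\operatorname{epi}f$ contains no infinite dimensional affine subspace.*

**PROOF.** A vector $(x,r)$ lies in the lineality space of $\operatorname{epi}f$ exactly when $\langle x,\cdot\rangle=r$ on $\operatorname{dom}f^*$. So the condition says that $\operatorname{dom}f^*$ has finite codimension. Conjugates of coercive functions are continuous at $0$, and conjugates of Lipschitz functions are coercive. By Joly's theorem the transform preserves Mosco convergence in both directions, and a convergent subsequence can have no limit other than $f$. Now apply Theorem 1(a) and (b) to $f^*$ on $E'$. $\square$

The points of continuity in Theorem 1(a) cannot be dispensed with, even for $f=0$. The following variant of [1, Example 1′] shows this, and applies in every infinite dimensional dual system.

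**EXAMPLE 1.** Let $(e_n)$ be linearly independent in $E$, with closed span $A$. Set $E_n=\operatorname{span}\{e_i\mid i<n\}$ and $A_n=e_n+E_n$. Assume that either $e_n\to0$ in $\tau$, or $\tau=\sigma$.

Then $\psi_{A_n}$ is $M_{\tau\sigma}$-convergent to $\psi_A$. Indeed (1.2) holds because $A_n\subset A$. In the first case (1.1) is clear. In the second case it holds because, on any finite dimensional subspace of $E'$, the vector $e_n$ eventually agrees with an element of $E_n$.

If $F\subset E$ is finite dimensional, then $e_n\notin F+E_n$ for all but $\dim F$ values of $n$. Hence $\psi_{A_n}^*$ takes the value $-1$ on $F^\perp$ for all large $n$. No subnet of the conjugates is $M_{\sigma'}$-convergent to $\psi_A^*$.

In an infinite dimensional separable Banach space we can arrange that $A=E$, so that $f=0$. In an arbitrary infinite dimensional dual system, either $E'$ contains a linearly independent $\tau'$-null sequence, or its bounded sets are finite dimensional and $\tau=\sigma$. The construction thus applies on $E'$ or on $E$. So in no infinite dimensional dual system do the transform and its inverse both preserve Back's convergence of sequences.

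## 3. A Converse to Back's Theorem

**THEOREM 2.** *Let $E$ be a Banach space, and let $\mathcal K$ be the class of coercive functions in $\Gamma(E)$. All sequences and limits below are taken in $\mathcal K$.*

(a) *The generated topology on $\mathcal K$ coincides with $\mathscr T_{\tau\tau'}$ if and only if $E$ is reflexive and separable.*

(b) *Every Mosco convergent sequence has a subsequence which is $M_{\tau\sigma}$-convergent to the same limit if and only if $E$ is reflexive and $\operatorname{dens}E<\mathfrak b$.*

(c) *Every Mosco convergent sequence has a subnet which is $M_{\tau\sigma}$-convergent to the same limit if and only if $E$ is reflexive and either $\operatorname{dens}E<\mathfrak d$ or a Q-point exists.*

For a Hilbert space of density $2^{\aleph_0}$, the property in (c) is thus equivalent to the existence of a Q-point, and is independent of ZFC.

**PROOF.** Let $E$ be reflexive, so that $\operatorname{dens}E'=\operatorname{dens}E$. If $f_n\to f$ in Mosco's sense in $\mathcal K$, then $f_n^*\to f^*$ in $\mathscr T_{\tau'}$, and all these conjugates belong to $\Gamma_c(E')$. The Proposition, applied on $E'$, gives the sufficiency in (b) and (c).

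If $E$ is also separable, then $\mathscr T_{\tau\tau'}$ has a countable base. By (b), every set closed in the generated topology is then $\mathscr T_{\tau\tau'}$-closed. The reverse implication is Back's theorem. This gives the sufficiency in (a).

Necessity is established by Examples 2–4 below. $\square$

The examples consist of indicator functions of bounded closed convex sets, and we identify the sets with these functions. We will use the following observation.

$$\begin{gathered}\text{If $(C_\ell)$ is $M_{\tau\sigma}$-convergent and every weak neighborhood of $z$}\\ \text{eventually meets $C_\ell$, then $d(z,C_\ell)\to0$.}\end{gathered}\tag{3.1}$$

Indeed, (1.2) shows that the limit function is at most $0$ at $z$, and then (1.1) applies.

**EXAMPLE 2.** Let $E$ be nonreflexive. By Pełczyński [14] there are a bounded basic sequence $(e_i)$ and a functional $u'$ with $\langle e_i,u'\rangle=1$ for all $i$. The coordinate functionals are then uniformly bounded. Set $z=e_1-e_2$, and relabel the remaining basis vectors as $a_{k,n}$ and $b_{k,n}$, with $k,n\in\mathbb N$. Let $C_n$ be the closed convex hull of $0$ and the points
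$$z+k^{-1}a_{k,n}+k^2(b_{k,n}-b_{k,m}),\qquad k\le n<m.$$

We claim that $(C_n)$ is Mosco convergent to $\{0\}$. Suppose $x_n\in C_n$ converges weakly to $x$ along a subsequence. We may take $x_n$ to be a finite convex combination of the generating points. Let $\lambda_{k,n}$ be the total weight of those with first index $k$.

The coordinate of $x_n$ at $b_{k,n}$ is $k^2\lambda_{k,n}$, so $\lambda_{k,n}\le c/k^2$ for a constant $c$. All coordinates of $x$ but the first two vanish, whence $x=tz$ with $t=\lim_n\sum_k\lambda_{k,n}$. Also
$$\sum_k\lambda_{k,n}/k=\langle x_n,u'\rangle\to\langle tz,u'\rangle=0.$$
Thus $\lambda_{k,n}\to0$ for each $k$, and dominated convergence gives $t=0$. This proves the claim.

Now let $T\colon E\to\mathbb R^d$ be continuous and linear, and let $\delta>0$. Fix $k$ so large that $\|Ta_{k,n}\|/k<\delta$ for all $n$. The sequence $(Tb_{k,n})_n$ is precompact, so
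$$\inf_{m>n}\|Tb_{k,n}-Tb_{k,m}\|\to0.$$
Hence $C_n$ eventually meets $\{x\mid\|T(x-z)\|<2\delta\}$.

By the claim, $\liminf_n d(z,C_n)>0$. So (3.1) shows that no subnet of $(C_n)$ is $M_{\tau\sigma}$-convergent, and the properties in (b) and (c) fail. The family $\{C_n\}$ is therefore closed in the generated topology. It is not $\mathscr T_{\tau\tau'}$-closed, so the property in (a) fails as well.

In the remaining examples $E$ is reflexive. It then has a Markushevich basis $(e_\gamma,e'_\gamma)$ of cardinality $\operatorname{dens}E$ (see [9]), which we normalize by $\|e_\gamma\|=1$. The functionals $e_\gamma'$ separate points, so their span is norm dense in $E'$. In particular $(\langle e_\gamma,x'\rangle)_\gamma$ vanishes at infinity for each $x'$.

If $\lambda\le\operatorname{dens}E$ has uncountable cofinality, there is a constant $\rho$ such that $\|e'_\gamma\|\le\rho$ for $\lambda$ many indices. The basis vectors named below are distinct members of such a subfamily, and primes denote their functionals.

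For a net of sets containing $0$, convergence to $\{0\}$ in $\mathscr T_{\tau\tau'}$ follows from the condition
$$d(x',C_\ell^\perp)\to0\quad\text{for every finite combination $x'$ of the $e_\gamma'$,}\tag{3.2}$$
because $\psi^*_{C_\ell}$ vanishes on $C_\ell^\perp$.

**EXAMPLE 3.** Let $E$ be reflexive and nonseparable. Choose basis vectors $z$, $a_\alpha$, $b_\alpha$ and $c_n$, for $\alpha<\omega_1$ and $n\in\mathbb N$. Let $C_{\alpha,n}$ be the closed convex hull of
$$0,\qquad z+na_\alpha,\qquad b_\beta+c_n\quad(\alpha<\beta<\omega_1).$$
For $x'$ as in (3.2), the functional $x'-n^{-1}\langle z,x'\rangle a'_\alpha$ annihilates $C_{\alpha,n}$ once $\alpha$ and $n$ are large. So these sets, directed by the product order, converge to $\{0\}$ in $\mathscr T_{\tau\tau'}$.

Yet they form a closed family in the generated topology. To see this, it suffices to show that a universal net of indices $(\alpha,n)$ which is not eventually constant cannot give an $M_{\tau\sigma}$-convergent net of sets. There are two cases.

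Suppose first that $n$ is eventually constant, or that $\alpha$ eventually exceeds each countable ordinal. Then $z+na_\alpha\to z$ weakly. But $z'-a_\alpha'/n$ vanishes on $C_{\alpha,n}$ and equals $1$ at $z$, so $d(z,C_{\alpha,n})\ge1/(2\rho)$.

Otherwise $n\to\infty$, and eventually $\alpha<\beta$ for a fixed $\beta<\omega_1$. Then $b_\beta+c_n\to b_\beta$ weakly. But $b_\beta'-c_n'$ is nonpositive on $C_{\alpha,n}$ and equals $1$ at $b_\beta$, so $d(b_\beta,C_{\alpha,n})\ge1/(2\rho)$.

In both cases (3.1) rules out convergence. This completes the proof of (a).

**EXAMPLE 4.** Let $\lambda$ be $\mathfrak b$ or $\mathfrak d$, and let $E$ be reflexive with $\operatorname{dens}E\ge\lambda$. Take partitions $\Pi_\alpha$, $\alpha<\lambda$, and write $I_\alpha(n)$ for the interval of $\Pi_\alpha$ containing $n$. Choose basis vectors $z_\alpha$ and $e_{\alpha,n}$. Let $C_n$ be the closed convex hull of $0$ and the points
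$$z_\alpha+n\Big(e_{\alpha,n}-\sum_{m\in I_\alpha(n)\setminus\{n\}}s_me_{\alpha,m}\Big),\qquad\alpha<\lambda,\quad\sum|s_m|\le n.$$
This set is bounded by $1+n+n^2$.

Let $x'$ be as in (3.2). For large $n$ it vanishes at every $e_{\alpha,m}$ with $m\in I_\alpha(n)$, and then
$$x'-n^{-1}\sum_\alpha\langle z_\alpha,x'\rangle e'_{\alpha,n}$$
annihilates $C_n$. The sum has a fixed finite number of terms, so (3.2) holds. Thus $(C_n)$ is Mosco convergent to $\{0\}$.

Suppose it is $M_\sigma$-convergent to $\{0\}$ along a filter $\mathcal F$. For each $\alpha$ there is then a subspace $G\subset E'$, of finite dimension $d$, such that
$$S_\alpha=\{n\ge d\mid C_n\cap(z_\alpha+G^\perp)=\emptyset\}\in\mathcal F.$$
Apply Lemma 2 to the vectors $e_{\alpha,m}$, regarded as functionals on $G$. It shows that $S_\alpha$ meets each interval of $\Pi_\alpha$ in at most $d$ points.

For $\lambda=\mathfrak b$, choose the $\Pi_\alpha$ so that no partition dominates them all. Suppose $\mathcal F$ is the filter generated by the cofinite subsets of an infinite set $N$. Then, for each $\alpha$, the set $N$ meets the intervals of $\Pi_\alpha$ in boundedly many points. A partition whose $j$th interval contains $j$ points of $N$ therefore dominates every $\Pi_\alpha$, which is a contradiction. So no subsequence is $M_{\tau\sigma}$-convergent to $\{0\}$, and (b) is proved.

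For $\lambda=\mathfrak d$, choose the $\Pi_\alpha$ so that every partition is dominated by one of them, and suppose $\mathcal F$ is an ultrafilter. Given a partition $\Pi$, let $\Pi_\alpha$ dominate it. All but finitely many intervals of $\Pi$ meet at most two intervals of $\Pi_\alpha$. Hence $S_\alpha$ meets the intervals of $\Pi$ in boundedly many points, and $\mathcal F$ is a Q-point. So if there are no Q-points, no subnet is $M_{\tau\sigma}$-convergent to $\{0\}$. This proves (c).
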